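# A short proof of subexponential typical-start mixing for low-temperature SK Glauber dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix an inverse temperature $\beta>1$ and run heat-bath dynamics, with a rate-one clock at each site, in the zero-field Gaussian Sherrington–Kirkpatrick model on $n$ spins. With probability tending to one over the disorder and one Gibbs-sampled configuration, the chain started from that fixed configuration is within total-variation distance $1/4$ of equilibrium by time $\exp(n^{1-1/100})$. OpenAI proved this with $1/40000000$ in place of $1/100$. We give a simpler proof from the same equilibrium inputs, chiefly Guerra's bound and Lopatto's theorem on the support of the Parisi measure.

## 1 Introduction

At sufficiently low temperature, heat-bath dynamics for the Sherrington–Kirkpatrick (SK) model [26] needs exponential time from its worst initial state [25]. A recent paper of OpenAI [18] shows that such states are atypical. For every fixed $\beta>1$, most configurations under the Gibbs measure lead to equilibrium within time $\exp(n^{1-c})$.

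We give a shorter proof of this theorem, with a larger value of $c$. As in [18], the Gibbs measure is compared with the output law of a randomized algorithm. Our main observation is that this output law satisfies a Poincaré-type inequality for bounded vector-valued functions, because the algorithm is a Lipschitz function of Gaussian inputs. The inequality passes to the Gibbs measure, where a single test function gives the theorem.

### 1.1 Model and main theorem

Let $J_{ij}=J_{ji}$, $1\le i<j\le n$, be independent standard Gaussians. On $\Sigma=\{-1,1\}^n$ define
$$
H(x)=\frac1{\sqrt n}\sum_{i<j}J_{ij}x_ix_j,\qquad \pi(x)\propto e^{\beta H(x)},\qquad \ell_i(x)=\frac1{\sqrt n}\sum_{j\ne i}J_{ij}x_j .
$$
Each spin is resampled from its conditional law at rate one. Thus, if $x^i$ is $x$ with spin $i$ reversed, the chain jumps from $x$ to $x^i$ at rate
$$
c(x,x^i)=\frac{e^{-\beta x_i\ell_i(x)}}{2\cosh(\beta \ell_i(x))}. \tag{1}
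$$
Let $P_t$ be its semigroup, and put $T_{\rm mix}(x)=\inf\{t\ge0:\|P_t(x,\cdot)-\pi\|_{\rm TV}\le1/4\}$.

**Theorem 1 (Mixing from a typical fixed state).** *Fix $\beta>1$ and let $T=\exp(n^{1-1/100})$. With probability tending to one over $J$,*
$$
\sum_x\pi(x)\,\|P_T(x,\cdot)-\pi\|_{\rm TV}\le 6n^{-1/200}. \tag{2}
$$
*In particular,*
$$
\mathbb P_{J,\;x_0\sim\pi}\big\{T_{\rm mix}(x_0)\le\exp(n^{1-1/100})\big\}\to1\qquad\text{as }n\to\infty .
$$

This contains [18, Theorem 1]. We have not tried to optimize the exponent.

**Corollary 2 (Two-sided bounds).** *For fixed $\beta>1$, with probability tending to one over $J$ and $x_0\sim\pi$,*
$$
\exp(n^{1/10000})<T_{\rm mix}(x_0)\le\exp(n^{99/100}).
$$

*Proof.* By [19, Theorem 1.1], the distance from equilibrium at time $\exp(n^{1/10000})$ exceeds $1/4$ with probability tending to one. That distance is continuous and nonincreasing in time. Intersect this event with the one in Theorem 1. ∎

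### 1.2 Earlier mixing results and borrowed ingredients

Polynomial mixing from every state was proved for $\beta<1/4$ by Eldan, Koehler and Zeitouni [9], for $\beta<1/2$ by Wang [28], and slightly beyond $1/2$ by Boban, Li and Oveis Gharan [5]. A spectral gap for every fixed $\beta<1$ is obtained in [20]. For $\beta>1$, the only earlier proof of a subexponential typical-start bound that we know is [18].

We owe several ideas to [18]:

- the proposal, which continues the Parisi diffusion past the support and mixes matrix queries with independent noise;
- the scalar balance between its entropy and its energy;
- the reversal of an entropy bound by transport and smoothing, which Section 5.1 follows closely;
- the use of rotated Gaussian inputs, and of entropy dissipation at the end.

No statement of [18] is assumed. The spin-glass results that we do assume are static and are listed in Section 3.1. All of them are inputs to [18] as well.

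Queries along orthogonal directions go back to Bolthausen [6]. An exact version with Gaussian completions appears in Li and Wei [15]. Steering the queries by the Parisi diffusion is due to Montanari [17]. Perturbing an iteration to avoid degeneracy is a known device [4]; we do it with extra coordinates. The log-concavity behind Lemma 3 is among the shape properties found by Lopatto [16, Proposition 4.1], and we derive the form we need from Prékopa's theorem.

Section 6 uses the Maurey–Pisier rotation argument [22]. Its conclusion is a weak Poincaré inequality in the spirit of Röckner and Wang [24]. Such inequalities have been used for sampling spin glasses in [12, 7]. Comparing the laws started from neighbouring states by means of entropy is a standard method for random walks; see [3].

### 1.3 How the proof is shortened

We construct a law $\nu$ on the cube with three properties.

1. $\pi\le\exp(n^{0.91})\,\nu$ outside a set of small Gibbs mass.
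2. $\nu\le\exp(n^{0.985})\,\pi$ up to an excess mass of $\exp(-n^{0.915})$.
3. Under $\nu$, the mean oscillation of a bounded vector-valued function is at most $e^{\sqrt n}$ times its mean discrete gradient, up to an exponentially small error.

The first two properties transfer the third to $\pi$. We then apply it to $x\mapsto\sqrt{P_t(x,\cdot)}$, whose gradient is small by entropy dissipation.

This removes the whole analysis of cuts in [18, Sections 6–7]: the selection of a bad cut, the enlarged boundary, the grid of proposals, the pruning of the state space and Cheeger's inequality.

The proposal is also easier to analyse. We compute its energy from unnormalized martingale increments. This needs no net for a Gram matrix and no perturbation theory for Cholesky factors. The errors grow only polynomially with the time horizon, so one horizon replaces the coarse and fine horizons of [18]. The likelihood bound comes from one Markov inequality, with no change of measure on path space and no stochastic calculus in an enlarged filtration.

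## 2 Notation and Gaussian tools

Fix $\beta>1$. The positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on $\beta$. We always take $n$ large in terms of $\beta$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\lambda(f)$ for the mean of $f$ under a law $\lambda$, and $\mathrm{KL}$ for relative entropy. Set
$$
h=n^{-1/4},\qquad K=\lceil h^{-1}\log n\rceil,\qquad t_k=kh,\qquad V=t_K,\qquad N=n+K .
$$
Identify $\mathbb R^n$ with the span of the first $n$ standard basis vectors $e_i$ of $\mathbb R^N$.

Extend $(J_{ij})$ by independent entries to an $N\times N$ GOE matrix $W$, with variance $1$ off the diagonal and $2$ on it. Then $W$ is a standard Gaussian vector in the space of symmetric matrices with inner product $\frac12\operatorname{tr}(W_1W_2)$. Define
$$
H_W(x)=\frac{\langle x,Wx\rangle}{2\sqrt n}\quad(x\in\mathbb R^N),\qquad F(W)=\log\sum_{x\in\Sigma}e^{\beta H_W(x)},\qquad \pi_W(x)=e^{\beta H_W(x)-F(W)}\quad(x\in\Sigma).
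$$
On $\Sigma$, the difference $H_W-H$ is centered and does not depend on $x$. So $\pi_W=\pi$, and $\mathbb EF$ is the usual expected log partition function.

For $x\in\Sigma$, the map $W\mapsto H_W(x)$ is linear with norm $\sqrt{n/2}$. Hence $F$ is convex and $\beta\sqrt{n/2}$-Lipschitz.

We use the following standard facts.

* **Concentration** [27]. We use Gaussian concentration for Lipschitz functions and the bound $\mathbb P\{\|W\|>3\sqrt n\}\le e^{-cn}$. We also use the Hoeffding and Bernstein inequalities in the following form. Let $\xi_1,\dots,\xi_n$ be iid with sub-Gaussian norm at most $C$, and let $0<\eta\le1$. Then each of $n^{-1}\sum\xi_i$ and $n^{-1}\sum\xi_i^2$ is within $\eta$ of its mean, except with probability $2e^{-cn\eta^2}$.
* **Prékopa's theorem** [23]. Marginals of a log-concave function are log-concave.
* **The transport inequality** [21]. Let $\lambda$ have a smooth positive log-concave density with respect to a standard Gaussian measure. Then any law $\lambda'$ can be coupled to $\lambda$ with mean squared distance at most $2\,\mathrm{KL}(\lambda'\|\lambda)$.

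## 3 Scalar inputs and the entropy–energy balance

### 3.1 Equilibrium inputs

Let $\mu$ be the image of the zero-field Parisi measure under $s\mapsto\beta^2s$, and let $\alpha_v=\mu([0,v])$. In this time scale the Parisi equation and the Parisi value are
$$
\Phi_v=-\tfrac12\big(\Phi_{yy}+\alpha_v\Phi_y^2\big),\qquad\Phi(\beta^2,y)=\log(2\cosh y),\qquad F_*=\Phi(0,0)-\frac1{2\beta^2}\int_0^{\beta^2}v\,\alpha_v\,dv .
$$
For a standard Brownian motion $Z$, define
$$
dY_v=\alpha_vm_v\,dv+dZ_v,\qquad Y_0=0,\qquad m_v=\Phi_y(v,Y_v),\qquad q(v)=\mathbb Em_v^2 .
$$
We quote four results.

* **Pressure bound** [10, Theorem 3]. For every $n$, $\mathbb EF(W)\le nF_*$.
* **Regularity** [2, Proposition 2], [13, Theorem 4 and Proposition 22]. The function $\Phi$ is even in $y$. Its spatial derivatives are jointly continuous, with $|\Phi_y|\le1$ and $0<\Phi_{yy}\le1$. Itô's formula applies to $\Phi$ and to $\Phi_y$.
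* **Stationarity** [1, Theorem 5], [14, Proposition 1.1]; see also [16, Lemma 2.6]. For $v\in\operatorname{supp}\mu$, $q(v)=v/\beta^2$.
* **Interval support** [16, Theorem 1.1]. For $\beta>1$, $\operatorname{supp}\mu=[0,v_*]$ with $0<v_*<\beta^2$.

On $[v_*,\beta^2]$ we have
$$
\alpha_v=1,\qquad\Phi(v,y)=\log(2\cosh y)+\tfrac12(\beta^2-v). \tag{3}
$$
These formulas solve the Parisi equation for all $v\ge v_*$, and we use them to define $Y$, $m$ and $q$ at all times. By Itô's formula, $m_0=0$ and $dm_v=\Phi_{yy}(v,Y_v)\,dZ_v$.

### 3.2 Bounds beyond the support

**Lemma 3 (Scalar bounds).** *For all $v\ge0$,*
$$
0\le q'(v)\le\beta^{-2},\qquad 0\le 1-q(v)\le Ce^{-v/2}.
$$

*Proof.* The derivative $q'(v)=\mathbb E\Phi_{yy}(v,Y_v)^2$ is continuous. It equals $\beta^{-2}$ on $[0,v_*]$, by stationarity and interval support. For $v\ge v_*$,
$$
1-q(v)=\mathbb E\operatorname{sech}^2Y_v,\qquad q'(v)=\mathbb E\operatorname{sech}^4Y_v .
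$$
It therefore suffices to show that $e^{v/2}\,\mathbb E\operatorname{sech}^jY_v$ is nonincreasing on $[v_*,\infty)$ for $j=2,4$.

Along the Brownian path, $d\Phi(s,Z_s)=\Phi_y\,dZ_s-\frac12\alpha_s\Phi_y^2\,ds$. By Girsanov's theorem and integration by parts, the law of $Y$ on $[0,v]$, for $v\ge v_*$, has density
$$
\exp\Big(\int_0^v\alpha_s\,d\Phi(s,Z_s)\Big)=\exp\Big(\Phi(v,Z_v)-\int\Phi(s,Z_s)\,\mu(ds)\Big)
$$
with respect to the law of $Z$. With $G$ standard normal, (3) gives
$$
e^{v/2}\,\mathbb E\operatorname{sech}^jY_v=2e^{\beta^2/2}\,\mathbb E\psi\big(\sqrt{v-v_*}\,G\big),\qquad
\psi(y)=\mathbb E\Big[\operatorname{sech}^{j-1}(Z_{v_*}+y)\,e^{-\int\Phi(s,Z_s)\mu(ds)}\Big].
$$
The integrand defining $\psi$ is bounded, even and log-concave in $(y,Z)$. Approximating the $\mu$-integral by finite sums and applying Prékopa's theorem shows that $\psi$ is even and log-concave. Hence $\psi$ is nonincreasing in $|y|$, which proves the claim. ∎

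### 3.3 Recovering the Parisi value

**Lemma 4 (Entropy–energy balance).** *With $V$ and $h$ as in Section 2,*
$$
\mathbb E[m_VZ_V]-\frac12\int_0^V(1-q(v))\,dv+\frac{\beta^2}4=F_*+O(h).
$$

*Proof.* The martingale property of $m$ and Itô's formula give
$$
\mathbb E[m_VY_V]=\mathbb E[m_VZ_V]+\int_0^V\alpha_vq(v)\,dv,\qquad
\mathbb E\Phi(V,Y_V)=\Phi(0,0)+\frac12\int_0^V\alpha_vq(v)\,dv .
$$
We have $0\le\log(2\cosh y)-y\tanh y\le2\operatorname{sech}y$, and $\mathbb E\operatorname{sech}Y_V\le\sqrt{1-q(V)}=O(h)$ by Lemma 3. So (3) yields
$$
\mathbb E\Phi(V,Y_V)=\mathbb E[m_VY_V]+\tfrac12(\beta^2-V)+O(h).
$$
The left side of the lemma therefore equals
$$
\Phi(0,0)+\frac12\int_0^V(1-\alpha_v)q(v)\,dv-\frac{\beta^2}4+O(h).
$$
Wherever $\alpha_v<1$ we have $q(v)=v/\beta^2$. The integral is thus $\beta^2/2-\beta^{-2}\int_0^{\beta^2}v\alpha_v\,dv$, and the lemma follows. ∎

## 4 A proposal with a single horizon

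### 4.1 Construction and Gaussian laws

Put $s_0=0$ and $s_k=\sqrt{q(t_k)-q(t_{k-1})}$ for $1\le k\le K$, so that $\sum s_k^2\le1$. Let
$$
\rho_k=\beta s_k/\sqrt h,\qquad\bar\rho_k=\sqrt{1-\rho_k^2}.
$$
Lemma 3 ensures that $\rho_k\le1$.

The input is $\omega=(W,A,D)$, where $A$ and $D$ are standard Brownian motions in $\mathbb R^N$ on $[0,V]$ and all three components are independent. We build a path $B$ in $\mathbb R^N$ and paths $Z,Y,M$ in $\mathbb R^n$, all starting at zero, one interval at a time. On $[0,t_1]$ take $B=A$.

Once $B$ is known on $[t_k,t_{k+1}]$, solve on that interval, in each of the first $n$ coordinates,
$$
dZ=\rho_k\,dB+\bar\rho_k\,dD,\qquad dY=\alpha_vM\,dv+dZ,\qquad M_v=\Phi_y(v,Y_v). \tag{4}
$$
The drift is Lipschitz in $Y$, so this can be done path by path.

At time $t_k$, for $1\le k\le K$, choose a query direction by
$$
\Delta_k=M_{t_k}-M_{t_{k-1}},\qquad w_k=(I-\Pi_{k-1})\Delta_k+e_{n+k},\qquad u_k=w_k/|w_k|. \tag{5}
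$$
Here $\Pi_k$ is the orthogonal projection onto the span of $u_1,\dots,u_k$, and $\Pi_0=0$. The vector $e_{n+k}$ is orthogonal to $\Delta_k$ and to all earlier directions. Hence the $u_k$ are orthonormal, and $|w_k|\ge1$ for every input.

If $k<K$, extend $B$ to $[t_k,t_{k+1}]$ by
$$
a_k=\frac{A_{t_{k+1}}-A_{t_k}}{\sqrt h},\qquad g_k=(I-\Pi_k)Wu_k+\Pi_ka_k,\qquad dB=dA+\frac{g_k-a_k}{\sqrt h}\,dv. \tag{6}
$$
On this interval $B$ has increment $\sqrt h\,g_k$ and the same bridge as $A$.

For $m\in[-1,1]^n$, let $p_m$ be the product law on $\Sigma$ with mean $m$. The output $X$ is drawn from $p_{M_V}$. Write $\kappa_W$ for its conditional law given $W$.

**Lemma 5 (Gaussian laws).** *The pair $(B,D)$ is a standard Brownian motion in $\mathbb R^{2N}$. The variables $d_k=\langle u_k,Wu_k\rangle$, $1\le k\le K$, are iid $N(0,2)$.*

*Proof.* Let $\mathcal H_k$ be generated by $(A,D)$ up to time $t_k$ and by $Wu_1,\dots,Wu_{k-1}$. It determines $u_1,\dots,u_k$ and the path $B$ up to time $t_k$. We claim that, given $\mathcal H_k$, the compression of $W$ to the range of $I-\Pi_{k-1}$ is GOE, and the later increments of $(A,D)$ form an independent Brownian motion.

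The claim is clear for $k=1$. Suppose it holds for $k$. By orthogonal invariance, $d_k$, $(I-\Pi_k)Wu_k$ and the next compression are conditionally independent, with laws $N(0,2)$, $N(0,I-\Pi_k)$ and GOE. The remaining part $\Pi_{k-1}Wu_k$ of the query is already known, since $W$ is symmetric. This gives the claim for $k+1$.

It also shows that, given $\mathcal H_k$, the vector $g_k$ is standard Gaussian and independent of the bridge of $A$ and the increments of $D$ on $[t_k,t_{k+1}]$. Both assertions follow. ∎

Thus the $n$ coordinates of $(B,D,Z,M,X)$ indexed by sites are iid, and each coordinate of $(Z,M)$ is a copy of the scalar pair $(Z,m)$. In particular $X$ is uniform on $\Sigma$. By (4) and (5), $\Pi_k$ is a function of $(B,D)$ up to time $t_k$.

### 4.2 Energy and likelihood estimates

In this subsection $n^{-2/5}\le\eta\le1$. Call an event *likely* if it fails with probability at most $e^{-cn\eta^2}$. Since $n\eta^2\ge n^{1/5}$, an intersection of $O(K)$ such events is likely, with a smaller $c$.

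**Lemma 6 (Energy).** *Let $S=\sum_{k=1}^{K-1}s_kg_k$. The following event is likely:*
$$
|H_W(X)-\langle X,S\rangle|\le Cn\sqrt{V\eta}.
$$

*Proof.* We approximate $X$ by $y=\sqrt n\sum_{k=1}^Ks_ku_k$, whose energy can be read from the queries. Note that $|y|\le\sqrt n$.

*Concentration.* By Lemma 5 and Gaussian tail bounds, it is likely that
$$
\|W\|\le3\sqrt n,\qquad|S|\le2\sqrt n,\qquad\Big|\sum_ks_k^2d_k\Big|\le\eta\sqrt n. \tag{7}
$$
Since $0<\Phi_{yy}\le1$, the martingale increment $\langle z,\Delta_k\rangle$ has quadratic variation at most $h|z|^2$. So, conditionally on $(B,D)$ up to time $t_{k-1}$, the vector $\xi=\Delta_k/\sqrt h$ satisfies
$$
\mathbb Ee^{\langle z,\xi\rangle}\le e^{|z|^2/2}\qquad\text{for all }z\in\mathbb R^N. \tag{8}
$$
Also $\mathbb E|X-M_V|^2=n(1-q(V))\le C\sqrt n\le n\eta/2$. The coordinates are iid, so it is likely that
$$
|X-M_V|^2\le n\eta,\qquad\big||\Delta_k|^2-ns_k^2\big|\le nh\eta\quad(1\le k\le K). \tag{9}
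$$

Next let $\xi$ be any vector satisfying (8), and let $\Pi$ be a fixed orthogonal projection of rank at most $K$. Linearizing with an independent standard Gaussian vector $G$, as in [11], gives
$$
\mathbb Ee^{|\Pi\xi|^2/4}=\mathbb Ee^{\langle\xi,\Pi G\rangle/\sqrt2}\le\mathbb Ee^{|\Pi G|^2/4}\le2^{K/2}.
$$
Apply this conditionally, step by step, to the pairs $(\Delta_k/\sqrt h,\Pi_{k-1})$, and separately to the pairs $(g_k,\Pi_k)$. By Markov's inequality, each of the bounds
$$
\sum_{k=1}^K|\Pi_{k-1}\Delta_k|^2\le nh\eta,\qquad\sum_{k=1}^{K-1}|\Pi_kg_k|^2\le n\eta \tag{10}
$$
fails with probability at most $2^{K^2/2}e^{-n\eta/4}$. They are likely because $K^2=o(n\eta)$. Assume (7), (9) and (10) from now on.

*The spin is close to $y$.* Since $M_V=\sum\Delta_k$ and $w_k=|w_k|u_k$,
$$
M_V-y=\sum_k(\Delta_k-w_k)+\sum_k\big(|w_k|-|\Delta_k|\big)u_k+\sum_k\big(|\Delta_k|-\sqrt n\,s_k\big)u_k .
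$$
By (5), (10) and Cauchy–Schwarz, each of the first two sums has norm at most
$$
\sum_k|\Delta_k-w_k|\le K+\sum_k|\Pi_{k-1}\Delta_k|\le K+\sqrt{nV\eta}.
$$
The third has norm at most $\sqrt{nV\eta}$, by orthonormality, (9) and the inequality $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$. Hence $|X-y|\le C\sqrt{nV\eta}$. By (7), replacing $X$ by $y$ changes each of $H_W(X)$ and $\langle X,S\rangle$ by at most $Cn\sqrt{V\eta}$.

*The energy of $y$.* We have $(I-\Pi_k)y=\sqrt n\sum_{j>k}s_ju_j$ and $(I-\Pi_k)Wu_k=(I-\Pi_k)g_k$. Expanding the quadratic form gives
$$
H_W(y)=\langle y,S\rangle-\sum_{k=1}^{K-1}s_k\langle y,\Pi_kg_k\rangle+\frac{\sqrt n}2\sum_{k=1}^Ks_k^2d_k .
$$
The last two terms are $O(n\sqrt\eta)$, by (10), Cauchy–Schwarz and (7). ∎

**Proposition 7 (Proposal likelihood).** *For $n^{-2/5}\le\eta\le1$,*
$$
\mathbb P\Big\{\log\frac{\kappa_W(X)}{\pi_W(X)}>Cn\sqrt\eta\,\log n\Big\}\le e^{-cn\eta^2}. \tag{11}
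$$
*Moreover,*
$$
\mathbb E\,\mathrm{KL}(\kappa_W\|\pi_W)\le Cn^{4/5}\log n. \tag{12}
$$

*Proof.* For a fixed $x\in\Sigma$, put
$$
\Lambda(x)=\sum_{k=0}^{K-1}\Big(\bar\rho_k\langle x-M_{t_k},D_{t_{k+1}}-D_{t_k}\rangle-\frac h2\bar\rho_k^2\,|x-M_{t_k}|^2\Big).
$$
The vector $M_{t_k}$ is a function of $W$, $A$ and the path $D$ up to time $t_k$. Integrating out the increments of $D$ from last to first gives $\mathbb E[e^{\Lambda(x)}\mid W]=1$. Therefore
$$
\mathbb E\big[\kappa_W(X)e^{\Lambda(X)}\big]\le\mathbb E\sum_x\kappa_W(x)e^{\Lambda(x)}=1 .
$$
By Markov's inequality, it is likely that $\log\kappa_W(X)\le n\eta-\Lambda(X)$. The pressure bound and Gaussian concentration make $F(W)\le nF_*+n\eta$ likely as well. Together with Lemma 6, this shows that it is likely that
$$
\log\frac{\kappa_W(X)}{\pi_W(X)}\le nF_*-\big(\beta\langle X,S\rangle+\Lambda(X)\big)+Cn\sqrt{V\eta}. \tag{13}
$$

Since $\rho_0=0$ and $\beta s_kg_k=\rho_k(B_{t_{k+1}}-B_{t_k})$,
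$$
\beta\langle X,S\rangle+\Lambda(X)=\langle X,Z_V\rangle-\sum_{k=0}^{K-1}\bar\rho_k\langle M_{t_k},D_{t_{k+1}}-D_{t_k}\rangle-\frac h2\sum_{k=0}^{K-1}\bar\rho_k^2\,|X-M_{t_k}|^2 .
$$
The right side is a sum of $n$ iid variables, one for each site. Each consists of a sign times an $N(0,V)$ variable, a martingale with quadratic variation at most $V$, and a term bounded by $2V$. Its sub-Gaussian norm is thus $O(V)$. Given the paths, $X$ has mean $M_V$, so the mean of each variable is
$$
\mathbb E[m_VZ_V]-\frac12\sum_{k=0}^{K-1}(h-\beta^2s_k^2)(1-q(t_k)),
$$
where the first expectation refers to the scalar process.

This expression contains two Riemann sums of bounded monotone functions, each with mesh at most $h$:
$$
\sum_{k=0}^{K-1}h(1-q(t_k))=\int_0^V(1-q(v))\,dv+O(h),
$$
$$
\sum_{k=0}^{K-1}s_k^2(1-q(t_k))=\int_0^{q(t_{K-1})}(1-s)\,ds+O(h)=\frac12+O(h).
$$
By Lemma 4 the mean is $F_*+O(h)$. So it is likely that
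$$
\beta\langle X,S\rangle+\Lambda(X)\ge n(F_*-Ch-V\eta).
$$
Substituting in (13) proves (11), because $h\le\sqrt\eta$ and $V\le2\log n$.

For (12), take $\eta=n^{-2/5}$. The logarithm in (11) never exceeds $\log(1/\pi_W(X))\le n+\beta\sqrt n\,\|W\|$, which has $L^2$ norm $O(n)$. By Cauchy–Schwarz, the exceptional event adds at most $o(1)$ to the expectation. ∎

## 5 Smoothing and two-sided comparison

Let $\delta=n^{-1/10}$ and $W^\circ=W+\sqrt\delta\,\widetilde W$, where $\widetilde W$ is an independent GOE matrix. Let $W'$ be a conditionally independent copy of $W$ given $W^\circ$. Then $W'$ is GOE, and Gaussian regression gives
$$
W'=\tau W+\sqrt{1-\tau^2}\,\widehat W,\qquad\tau=1/(1+\delta), \tag{14}
$$
with $\widehat W$ a GOE matrix independent of $W$. Define
$$
\nu_W=\mathbb E[\kappa_{W'}\mid W].
$$
This is the output law of the proposal when it is run on a slightly perturbed matrix.

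### 5.1 Reversing the entropy bound

**Lemma 8 (Reverse entropy).** $\mathbb E\,\mathrm{KL}(\pi_W\|\nu_W)\le Cn^{9/10}\log n$.

*Proof.* Put $\bar\pi=\mathbb E[\pi_W\mid W^\circ]$ and $\bar\kappa=\mathbb E[\kappa_W\mid W^\circ]$. For any law $\lambda$ on $\Sigma$ that depends only on $W^\circ$,
$$
\mathbb E\,\mathrm{KL}(\pi_W\|\lambda)=\mathbb E\,\mathrm{KL}(\pi_W\|\bar\pi)+\mathbb E\,\mathrm{KL}(\bar\pi\|\lambda).
$$
We have $\nu_W=\mathbb E[\bar\kappa\mid W]$. Convexity, followed by this identity for $\lambda=\bar\kappa$ and for $\lambda=\pi_{W^\circ}$, gives
$$
\mathbb E\,\mathrm{KL}(\pi_W\|\nu_W)\le\mathbb E\,\mathrm{KL}(\pi_W\|\bar\kappa)\le\mathbb E\,\mathrm{KL}(\pi_W\|\pi_{W^\circ})+\mathbb E\,\mathrm{KL}(\bar\pi\|\bar\kappa). \tag{15}
$$
The first term on the right equals $\mathbb E\log\pi_W\big(e^{\beta\sqrt\delta H_{\widetilde W}}\big)$. By Jensen's inequality it is at most $\beta^2\delta n/4$.

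For the second term, let $\mathsf P$ and $\mathsf Q$ be the laws of $(W,x)$ when $x\sim\pi_W$ and when $x\sim\kappa_W$. Let $\mathsf P^\circ$ and $\mathsf Q^\circ$ be the corresponding laws of $(W^\circ,x)$. A subscript $x$ denotes conditioning on the spin.

The spin is uniform under $\mathsf Q$, by Section 4.1. It is uniform under $\mathsf P$ because the law of $W$ is invariant under conjugation by diagonal sign matrices. So $\mathsf P_x$ has density $2^ne^{\beta H_W(x)-F(W)}$ with respect to the standard Gaussian law, and this density is log-concave.

The transport inequality couples $\mathsf P_x$ and $\mathsf Q_x$ with mean squared distance at most $2\,\mathrm{KL}(\mathsf Q_x\|\mathsf P_x)$. Two Gaussian laws with covariance $\delta I$ and centers at distance $r$ have relative entropy $r^2/(2\delta)$. Joint convexity of relative entropy therefore gives
$$
\mathrm{KL}(\mathsf P^\circ_x\|\mathsf Q^\circ_x)\le\delta^{-1}\mathrm{KL}(\mathsf Q_x\|\mathsf P_x).
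$$
Average over the uniform spin and use the chain rule:
$$
\mathbb E\,\mathrm{KL}(\bar\pi\|\bar\kappa)=\mathrm{KL}(\mathsf P^\circ\|\mathsf Q^\circ)\le\delta^{-1}\mathrm{KL}(\mathsf Q\|\mathsf P)=\delta^{-1}\,\mathbb E\,\mathrm{KL}(\kappa_W\|\pi_W).
$$
Now (12) and (15) prove the lemma. ∎

### 5.2 Comparison at a typical disorder

**Proposition 9 (Two-sided comparison).** *With probability tending to one over $W$,*
$$
\pi_W\big\{x:\pi_W(x)>\exp(n^{0.91})\,\nu_W(x)\big\}\le n^{-1/200}, \tag{16}
$$
$$
\sum_x\big(\nu_W(x)-\exp(n^{0.985})\,\pi_W(x)\big)_+\le\exp(-n^{0.915}). \tag{17}
$$

*Proof.* The negative part of $\log(\pi_W/\nu_W)$ is at most $\nu_W/\pi_W$, so its Gibbs mean is at most $1$. The left side of (16) is therefore at most $n^{-0.91}(\mathrm{KL}(\pi_W\|\nu_W)+1)$. By Lemma 8 this has expectation $O(n^{-0.01}\log n)$, and Markov's inequality gives (16).

Given $(W,W')$, draw $X'$ from $\kappa_{W'}$. By Jensen's inequality, the expectation of the left side of (17) is at most
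$$
\mathbb P\big\{\kappa_{W'}(X')>\exp(n^{0.985})\,\pi_W(X')\big\}. \tag{18}
$$
By (11) with $\eta=n^{-0.04}$, we have $\log(\kappa_{W'}(X')/\pi_{W'}(X'))\le Cn^{0.98}\log n$, except with probability $\exp(-cn^{0.92})$.

Each difference $H_W(x)-H_{W'}(x)$ is a centered Gaussian with variance $n(1-\tau)\le n^{0.9}$. By a union bound, all $2^n$ differences are at most $n^{0.98}$ in absolute value, except with probability $e^{-n}$. In that case $\log(\pi_{W'}/\pi_W)\le2\beta n^{0.98}$ everywhere.

Hence (18) is at most $2\exp(-cn^{0.92})$, and Markov's inequality gives (17). ∎

## 6 A Poincaré inequality from the Gaussian inputs

A *test function* is a map $f$ from $\Sigma$ to the closed unit ball of a Euclidean space of any finite dimension. For a test function $f$ and a law $\lambda$ on $\Sigma$, define
$$
\Gamma f(x)=\sum_{i=1}^n|f(x)-f(x^i)|,\qquad\operatorname{Osc}_\lambda(f)=\sum_{x,y}\lambda(x)\lambda(y)\,|f(x)-f(y)| .
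$$
Give the inputs $\omega=(W,A,D)$ the norm $\|\omega\|=\|W\|+\sup_v|A_v|+\sup_v|D_v|$. A crude continuity estimate is enough, because $K$ is small.

**Lemma 10 (Lipschitz bound).** *On the ball $\{\|\omega\|\le3n\}$, the map $\omega\mapsto M_V$ is $n^{2K}$-Lipschitz.*

*Proof.* Run the construction on two inputs $\omega,\omega^*$ in the ball. With $u_0=u_0^*=0$, set
$$
\varepsilon_k=\|\omega-\omega^*\|+\max_{j\le k}\big(|Y_{t_j}-Y^*_{t_j}|+|u_j-u^*_j|\big).
$$
Then $\|\Pi_k-\Pi_k^*\|\le2K\varepsilon_k$. For $k\ge1$, the two values of
$$
\sqrt h\,(g_k-a_k)=(I-\Pi_k)\big(\sqrt h\,Wu_k-A_{t_{k+1}}+A_{t_k}\big)
$$
therefore differ by $O(Kn\varepsilon_k)$. By (4) and (6), so do the two values of $Z_v-Z_{t_k}$ for $v\in[t_k,t_{k+1}]$. For $k=0$ this last bound is immediate.

Since $\Phi_y$ is $1$-Lipschitz in $y$, Gronwall's inequality gives a bound of the same order for $Y_{t_{k+1}}$, and hence for $\Delta_{k+1}$. It holds for $w_{k+1}$ because $|\Delta_{k+1}|\le2\sqrt n$. It holds for $u_{k+1}$ because $w\mapsto w/|w|$ is $1$-Lipschitz on $\{|w|\ge1\}$.

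Thus $\varepsilon_{k+1}\le CKn\,\varepsilon_k\le n^2\varepsilon_k$. Since $\varepsilon_0=\|\omega-\omega^*\|$ and $|M_V-M_V^*|\le\varepsilon_K$, the lemma follows. ∎

**Proposition 11 (Inequality for the smoothed proposal).** *If $\|W\|\le n$, then every test function satisfies*
$$
\operatorname{Osc}_{\nu_W}(f)\le e^{\sqrt n}\,\nu_W(\Gamma f)+2e^{-n}.
$$

*Proof.* *Product measures.* The function $\bar f(m)=p_m(f)$ is multilinear on $[-1,1]^n$, and
$$
p_m\big(|f-\bar f(m)|\big)\le p_m(\Gamma f),\qquad\sum_i|\partial_i\bar f(m)|\le\tfrac12\,p_m(\Gamma f). \tag{19}
$$
For the first bound, turn one sample of $p_m$ into an independent sample by replacing one coordinate at a time. Every intermediate configuration has law $p_m$, so $\operatorname{Osc}_{p_m}(f)\le p_m(\Gamma f)$, and Jensen's inequality applies. The second bound follows from the formula $\partial_i\bar f(m)=\frac12\sum_xp_m(x)\,x_i\,(f(x)-f(x^i))$.

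*Rotation.* Fix $W$. Let $\omega^0,\omega^1$ be independent copies of $(\sqrt{1-\tau^2}\,\widehat W,A,D)$. Write $\theta_*$ for the right angle, and for $0\le\theta\le\theta_*$ let $M^\theta$ be the terminal magnetization produced by the input
$$
(\tau W,0,0)+\omega^0\cos\theta+\omega^1\sin\theta .
$$
This input has the same law for every $\theta$, and $\mathbb Ep_{M^\theta}=\nu_W$ by (14). The endpoints $M^0$ and $M^{\theta_*}$ are independent. The triangle inequality and the first bound in (19) give
$$
\operatorname{Osc}_{\nu_W}(f)\le2\nu_W(\Gamma f)+\mathbb E\big|\bar f(M^0)-\bar f(M^{\theta_*})\big| .
$$

By Gaussian tail bounds, $\|\omega^0\|\le n$ and $\|\omega^1\|\le n$ except with probability $e^{-n}$. On this event, Lemma 10 shows that $\theta\mapsto M^\theta$ is Lipschitz with constant $L=2n^{2K+1}$. The second bound in (19) then yields
$$
\big|\bar f(M^0)-\bar f(M^{\theta_*})\big|\le\frac L2\int_0^{\theta_*}p_{M^\theta}(\Gamma f)\,d\theta .
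$$
Off this event the left side is at most $2$. Taking expectations and using $\theta_*<2$, we obtain
$$
\operatorname{Osc}_{\nu_W}(f)\le(L+2)\,\nu_W(\Gamma f)+2e^{-n}.
$$
Finally $\log(L+2)=O(n^{1/4}\log^2n)\le\sqrt n$. ∎

**Corollary 12 (Inequality for the Gibbs measure).** *With probability tending to one over $J$, all test functions simultaneously satisfy*
$$
\operatorname{Osc}_\pi(f)\le\exp(2n^{0.985})\,\pi(\Gamma f)+5n^{-1/200}.
$$

*Proof.* Suppose that (16) and (17) hold and that $\|W\|\le n$. Since $|f|\le1$ and $0\le\Gamma f\le2n$,
$$
\operatorname{Osc}_\pi(f)\le4n^{-1/200}+\exp(2n^{0.91})\operatorname{Osc}_{\nu_W}(f),
$$
$$
\nu_W(\Gamma f)\le\exp(n^{0.985})\,\pi(\Gamma f)+2n\exp(-n^{0.915}).
$$
Join these two bounds by Proposition 11. The further additive errors total $o(n^{-1/200})$, because $0.915>0.91$. The resulting inequality depends on $W$ only through $J$. ∎

## 7 From the Poincaré inequality to typical-state mixing

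Consider the test function
$$
f_t(x)=\big(\sqrt{P_t(x,z)}\big)_{z\in\Sigma},
$$
whose values are unit vectors in $\mathbb R^\Sigma$.

**Lemma 13 (Neighbouring starting states).** *Suppose that all flip rates $c(x,x^i)$ are at least $r>0$. For every $T>0$ there is $t\in(0,T)$ such that*
$$
\pi(\Gamma f_t)\le n/\sqrt{rT}.
$$

*Proof.* Let $E(t)=\sum_z\pi(z)\,\mathrm{KL}(P_t(z,\cdot)\|\pi)$. Then $E(0)\le n\log2$ and $E(T)\ge0$. By the mean value theorem, $-E'(t)\le n/T$ for some $t\in(0,T)$.

Put $k_t(z,x)=P_t(z,x)/\pi(x)$. Differentiate $E$, and use reversibility and the inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, as in [8]:
$$
\begin{aligned}
-E'(t)&=\frac12\sum_{z,x,i}\pi(z)\pi(x)c(x,x^i)\big(k_t(z,x)-k_t(z,x^i)\big)\log\frac{k_t(z,x)}{k_t(z,x^i)}\\
&\ge2r\sum_{x,i}\pi(x)\sum_z\pi(z)\Big(\sqrt{k_t(z,x)}-\sqrt{k_t(z,x^i)}\Big)^2 .
\end{aligned}
$$
Reversibility also gives $\pi(z)k_t(z,x)=P_t(x,z)$, so the inner sum equals $|f_t(x)-f_t(x^i)|^2$. By Cauchy–Schwarz, $-E'(t)\ge(2r/n)\,\pi(\Gamma f_t)^2$, which proves the lemma. ∎

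*Proof of Theorem 1.* With probability tending to one, the inequality of Corollary 12 holds and $\|W\|\le3\sqrt n$. Work on this event. By Cauchy–Schwarz, $|\ell_i(x)|\le|We_i|\le3\sqrt n$. So (1) allows $r=\frac12e^{-6\beta\sqrt n}$ in Lemma 13. Let $T=\exp(n^{0.99})$, and take the time $t<T$ that the lemma provides.

For any two states, Cauchy–Schwarz gives
$$
\|P_t(x,\cdot)-P_t(y,\cdot)\|_{\rm TV}\le\tfrac12|f_t(x)-f_t(y)|\,|f_t(x)+f_t(y)|\le|f_t(x)-f_t(y)| .
$$
Also $\pi=\sum_y\pi(y)P_t(y,\cdot)$, and the distance from equilibrium is nonincreasing in time. Therefore
$$
\sum_x\pi(x)\|P_T(x,\cdot)-\pi\|_{\rm TV}\le\operatorname{Osc}_\pi(f_t)\le\frac{n\exp(2n^{0.985})}{\sqrt{rT}}+5n^{-1/200}\le6n^{-1/200}.
$$
This is (2). By Markov's inequality, the states whose distance at time $T$ exceeds $1/4$ have Gibbs mass at most $24n^{-1/200}$. The second assertion follows. ∎
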